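# Alternating metric projections and the best approximation pair problem in finite-dimensional normed spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the Cheney–Goldstein theorem, alternating projections onto two compact convex subsets of a Euclidean space converge to a best approximation pair, whether or not this pair is unique. We study the same process for metric projections in a smooth, strictly convex normed space of finite dimension. It always converges if the metric projections of the space are uniformly Lipschitz. It diverges for two suitable disjoint compact convex sets if some metric projection is not pointwise Lipschitz. In dimension three, pointwise Lipschitz continuity is necessary and sufficient for convergence. In every dimension at least three, uniform Lipschitz continuity is necessary and sufficient for a uniform bound on the lengths of the orbits. Thus the theorem holds for all $C^2$ norms of positive curvature, and it fails in $\ell_p^3$ for every $p\neq2$, even for intersecting sets. We also show that the alternating simultaneous Halpern–Lions–Wittmann–Bauschke algorithm fails in every non-Euclidean space of this kind of dimension at least three.

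## 1. Introduction

### 1.1. Background

A best approximation pair relative to closed convex sets $A$ and $B$ is a pair $(a,b)\in A\times B$ with $\|a-b\|=\operatorname{dist}(A,B)$. Cheney and Goldstein [7] proved that in a Euclidean space the process

$$a_0\in A,\qquad b_k=P_Ba_k,\qquad a_{k+1}=P_Ab_k \tag{1.1}$$

converges to such a pair whenever one exists. Their theorem underlies the algorithms of Aharoni, Censor and Jiang [1], of Censor, Mansour and Reem [5], and of Censor and Reem [6]. These replace $P_A$ and $P_B$ by projections onto simpler sets whose intersections are $A$ and $B$.

Censor, Mansour and Reem assume that the space is Euclidean and that the pair is unique. In [5, Section 7] they ask about removing either assumption, and they mention uniformly convex spaces in particular. Existence and uniqueness of the pair in normed spaces are treated in [16]. Products of metric projections in normed spaces go back to Stiles [18]; see Bargetz and Luggin [2] for recent work on pairs of subspaces.

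Outside Hilbert space the difficulty appears already for (1.1). If the norm is smooth and strictly convex, then all cluster points of the process are solutions, so uniqueness and compactness give convergence. Without uniqueness, the Euclidean proof uses the nonexpansiveness of projections, which is no longer available. Viewing (1.1) as alternating minimization does not help, since that method can diverge for smooth convex functions [4]. To the best of our knowledge, it was not known whether (1.1) always converges even in $\ell_p^3$.

We show that the answer is governed by the Lipschitz behavior of the metric projections onto closed convex sets. In every smooth, strictly convex space of finite dimension,

$$\begin{array}{c}\text{the projections have a common Lipschitz constant}\\ \Downarrow\\ \text{(1.1) converges for all compact convex }A,B\\ \Downarrow\\ \text{every projection is pointwise Lipschitz.}\end{array}$$

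These are Theorems 12 and 17. The second implication is an equivalence in dimension three (Corollary 18), which is the first dimension in which divergence can occur. In all dimensions at least three, the first condition is equivalent to the quantitative form of the Cheney–Goldstein theorem: the length of an orbit is at most a constant times the distance from $a_0$ to the solutions (Theorem 12). Both Lipschitz properties are equivalent to explicit angle conditions on the duality map. In $\ell_p^3$, $p\ne2$, an orbit may oscillate or tend to infinity although $A\cap B\neq\emptyset$ (Theorem 19). Finally, Theorem 20 shows that the algorithm of [5] does not extend, with metric projections, to any non-Euclidean space of our class of dimension at least three.

The closest positive result known to us is the Euclidean length bound of Böhm and Daniilidis [3]. It rests on the theory of self-contracted curves [8, 15], which has been extended in [9, 17]. Our length estimate adapts the mean width idea of Manselli and Pucci [15] to sequences that need not be self-contracted. The angle condition is a spherical version of the $\delta$-monotonicity studied by Kovalev [14], and Lemma 8 is modelled on his quasisymmetry theorem. Lipschitz properties of metric projections were studied by Holmes and Kripke [11]. The shape of our counterexamples was suggested by the zigzagging paths of [4, 10].

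### 1.2. Paper layout

Section 2 contains preliminaries. Section 3 introduces the angle conditions, and Section 4 proves the length estimate. Convergence is proved in Section 5 and divergence in Section 6. Section 7 concerns the algorithm of [5], and Section 8 lists some remaining questions.

## 2. Preliminaries

Throughout, $X$ is a smooth and strictly convex real normed space of finite dimension, with unit sphere $S_X$. We write $\xi(x)=\langle\xi,x\rangle$ for $\xi\in X^*$. An auxiliary Euclidean norm is denoted by $|\cdot|$.

For $x\neq0$ let $Jx$ be the derivative of the norm at $x$, that is, the unique functional with $\|Jx\|=1$ and $\langle Jx,x\rangle=\|x\|$. The map $J:S_X\to S_{X^*}$ is an odd homeomorphism, and $\langle Jy,x\rangle<1$ for distinct $x,y\in S_X$. The metric projection $P_C$ onto a nonempty closed convex set $C$ is single-valued and continuous. For $p\in C$ and $x\neq p$,

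$$p=P_Cx\iff\langle J(x-p),c-p\rangle\le0\quad\text{for all }c\in C. \tag{2.1}$$

A sequence given by (1.1) is called an *orbit*. We denote by $E$ the convex set of points of $A$ nearest to $B$. By strict convexity, all best approximation pairs have the same difference $b-a$, called the *gap vector*. The next lemma is well known.

**Lemma 1.** *Along an orbit, $\|a_k-b_k\|\ge\|b_k-a_{k+1}\|\ge\|a_{k+1}-b_{k+1}\|$. Every cluster point $a$ of $(a_k)$ belongs to $E$ and satisfies $P_AP_Ba=a$.*

*Proof.* The inequalities are immediate. Let $r$ be the common limit of these distances and put $b=P_Ba$. By continuity, $\|a-b\|=r=\operatorname{dist}(b,A)$, so $a=P_Ab$. If $r>0$, then (2.1) gives $\langle J(b-a),b'-a'\rangle\ge r$ for all $a'\in A$ and $b'\in B$. Hence $r=\operatorname{dist}(A,B)$. ∎

**Definition 2.** The space $X$ has the *Cheney–Goldstein property* if, for all nonempty compact convex sets $A,B\subseteq X$ and all $a_0\in A$, the sequence $(a_k)$ converges.

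**Remark 3.** Smoothness is needed even for Lemma 1. If a unit vector $v$ has two support functionals $\xi\ne\eta$, then (1.1) alternates between $0$ and $v$ for the intersecting half-spaces $A=\{\eta\le0\}$ and $B=\{\xi\ge1\}$.

The planar case follows from an observation of Karlovitz [13], whose proof we include.

**Proposition 4.** *If $\dim X=2$, then $X$ has the Cheney–Goldstein property.*

*Proof.* Let $[\cdot,\cdot]$ be a nonzero alternating bilinear form, and define the norm $\|x\|'=\max_{u\in S_X}[x,u]$. Suppose that $p=P_Cx\neq q=P_Cy$. Choose $u\in S_X$ with $[p-q,u]=\|p-q\|'$, so that $\langle Ju,p-q\rangle=0$.

The odd continuous functions $\langle Jw,p-q\rangle$ and $[w,u]$ of $w\neq0$ vanish exactly on $\mathbb Ru$ and are positive at $p-q$. They therefore have the same sign. By (2.1), $[x-p,u]\ge0\ge[y-q,u]$, so $\|p-q\|'\le\|x-y\|'$. Thus $\|a_k-a\|'$ is nonincreasing for each cluster point $a$ of $(a_k)$. ∎

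We shall often use coordinates adapted to a point $v\in S_X$. Put

$$\zeta=Jv,\qquad H=\ker\zeta,\qquad H^*=\{g\in X^*:g(v)=0\},\qquad\bar x=x-\zeta(x)v.$$

For small $h\in H$ let $x=(v+h)/\|v+h\|$ and

$$\Gamma(h)=\frac{Jx}{\langle Jx,v\rangle}-\zeta\in H^*.$$

Then $\zeta+\Gamma(h)$ is a positive multiple of $J(v+h)$. The map $\Gamma$ is a homeomorphism between neighborhoods of the origin in $H$ and $H^*$, with $\Gamma(0)=0$. Moreover,

$$1+\langle\Gamma(h),h\rangle=\frac1{\langle Jx,v\rangle\,\zeta(x)}, \tag{2.2}$$

so $\langle\Gamma(h),h\rangle>0$ for $h\neq0$.

## 3. Angle conditions and the Lipschitz continuity of projections

**Definition 5.** For distinct $x,y\in S_X$ let

$$\kappa(x,y)=\frac{\langle Jx-Jy,x-y\rangle}{\|Jx-Jy\|\,\|x-y\|}.$$

The *angle condition holds at* $v\in S_X$ if $\inf_{x\neq v}\kappa(x,v)>0$. The *uniform angle condition* holds if $\inf_{x\ne y}\kappa(x,y)>0$.

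Since $\kappa$ is positive and continuous, only nearby pairs matter. As $x\to v$, the quantities $\|h\|$, $\|\Gamma(h)\|$ and $\langle\Gamma(h),h\rangle$ are comparable to $\|x-v\|$, $\|Jx-\zeta\|$ and $\langle Jx-\zeta,x-v\rangle$, respectively; the last comparison follows from (2.2). Hence the angle condition holds at $v$ if and only if there is $\delta>0$ such that

$$\langle\Gamma(h),h\rangle\ge\delta\|\Gamma(h)\|\,\|h\|\quad\text{for all small }h\in H. \tag{3.1}$$

A map $P$ is *pointwise Lipschitz at* $x$ if there is $L$ such that $\|Py-Px\|\le L\|y-x\|$ for all $y$.

**Proposition 6.**

*(i) Suppose that $\kappa(\cdot,v)\ge\delta>0$, that $C$ is closed and convex, and that $x-P_Cx$ is a nonnegative multiple of $v$. Then $\|P_Cy-P_Cx\|\le(2+2/\delta)\|y-x\|$ for all $y$.*

*(ii) If the angle condition fails at $v$, then for some compact convex set $C$ the map $P_C$ is not pointwise Lipschitz at $v$.*

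*Consequently, all metric projections onto closed convex sets are pointwise Lipschitz everywhere if and only if the angle condition holds at every point of $S_X$.*

*Proof.* (i) Write $p=P_Cx$, $q=P_Cy$, $x-p=rv$ and $y-q=su$, with $u\in S_X$ and $r,s\ge0$. Then $|r-s|\le\|x-y\|$ and

$$p-q=(x-y)-(r-s)v-s(v-u).$$

If $rs=0$ or $u=v$, then $\|p-q\|\le2\|x-y\|$. Otherwise (2.1) gives $\langle Jv-Ju,p-q\rangle\ge0$. Therefore $s\langle Jv-Ju,v-u\rangle\le2\|Jv-Ju\|\,\|x-y\|$, and so $s\|v-u\|\le2\|x-y\|/\delta$.

(ii) There are nonzero $h_j\to0$ such that $g_j=\Gamma(h_j)$ satisfies $\alpha_j:=g_j(h_j)=o(\|g_j\|\,\|h_j\|)$. Choose $f_j\in H$ with $g_j(f_j)=3\alpha_j$ and $\|f_j\|=o(\|h_j\|)$. Put $c_j=f_j-h_j-\alpha_jv$. Then $c_j\to0$, $\zeta(c_j)<0$ and $(\zeta+g_j)(c_j)=\alpha_j>0$.

After passing to a subsequence, $(\zeta+g_j)(c_i)\le\alpha_j$ for all $i,j$. Let $C$ be the closed convex hull of the $c_j$. By (2.1), $P_Cv=0$ and $P_C(c_j+v+h_j)=c_j$. But $\|c_j+h_j\|=o(\|h_j\|)$, while $\|c_j\|/\|h_j\|\to1$. ∎

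For $x,y\in S_X$ with $x\ne\pm y$ we have $|\langle Jx,y\rangle\langle Jy,x\rangle|<1$. Hence $X$ is the direct sum of $\operatorname{span}\{x,y\}$ and $M_{x,y}=\ker Jx\cap\ker Jy$. Let $\Pi_{x,y}$ be the corresponding linear projection onto $M_{x,y}$.

**Lemma 7.** *If $\|\Pi_{x,y}\|\le L$ for all such $x,y$, then the uniform angle condition holds.*

*Proof.* We may assume that $0<\|x-y\|\le1$. Put $g=Jx-Jy$ and $e=(x-y)/\|x-y\|$. Every point of the line through $x$ and $y$ has norm at least $1/2$. Hence $z=\alpha y+\beta e$ implies $|\alpha|\le2\|z\|$ and $|\beta|\le3\|z\|$. Also,

$$|g(y)|=1-\langle Jx,y\rangle\le g(x-y)\le g(e).$$

Thus $g$ has norm at most $5g(e)$ on $\operatorname{span}\{x,y\}$. Since $g$ vanishes on $M_{x,y}$, we obtain $\|g\|\le5(1+L)g(e)$. ∎

The numerator of $\kappa(x,y)$ is the sum of $1-\langle Jy,x\rangle$ and $1-\langle Jx,y\rangle$. We need a lower bound for each term separately.

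**Lemma 8.** *If $\dim X\ge3$ and the uniform angle condition holds, then there is $\delta>0$ such that*

$$1-\langle Jy,x\rangle\ge\delta\|Jx-Jy\|\,\|x-y\|\quad\text{for all }x,y\in S_X. \tag{3.2}$$

*Proof.* All constants below depend only on $X$. It suffices to prove that $1-\langle Jx,y\rangle\le C(1-\eta(x))$, where $\eta=Jy$. We may assume that $x\ne y$ and $\eta(x)>1/2$. Write $x/\eta(x)=y+h_0$, so that $h_0\in\ker\eta$ and $0<\|h_0\|\le3$.

Choose a two-dimensional subspace $Y\subseteq\ker\eta$ containing $h_0$. On $Y$ consider the nonnegative convex function $\phi(h)=\|y+h\|-1$ and its Euclidean gradient $G$. Note that $\phi(0)=0$ and $G(0)=0$. Let $D=\{h\in Y:|h|\le|h_0|\}$.

For $h,h'\in D$ let $u,u'$ be the normalizations of $y+h$ and $y+h'$. Then

$$\begin{aligned}\langle G(h)-G(h'),h-h'\rangle&=\|y+h\|(1-\langle Ju',u\rangle)+\|y+h'\|(1-\langle Ju,u'\rangle)\\&\ge\langle Ju-Ju',u-u'\rangle.\end{aligned}$$

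Moreover, $|G(h)-G(h')|\le C\|Ju-Ju'\|$. Since $y+h=u/\eta(u)$ and $\eta(u)$ is bounded below, also $|h-h'|\le C\|u-u'\|$. So there is $\delta_1\in(0,1]$ with

$$\langle G(h)-G(h'),h-h'\rangle\ge\delta_1|G(h)-G(h')|\,|h-h'|\qquad(h,h'\in D). \tag{3.3}$$

Let $R_t$ be the rotation of $Y$ by the angle $t$. By (3.3) with $h'=0$, the function $\phi$ is nonincreasing along the spiral $e^{-t/\delta_1}R_th_0$, $0\le t\le2\pi$. By convexity, $\phi\le\phi(h_0)$ on the disc of radius $2r_0:=e^{-2\pi/\delta_1}|h_0|$. Hence $|G|\le\phi(h_0)/r_0$ on the disc of radius $r_0$.

Next suppose that $|G|\le M$ on the disc of radius $r$. Let $h\in D$ satisfy $r<|h|\le r(1-\delta_1^2/4)^{-1/2}$. Let $h_1,h_2$ be the points where the tangents from $h$ touch this disc, and put $w_i=(h-h_i)/|h-h_i|$. Then $|w_1+w_2|\le\delta_1$, while (3.3) gives $\langle G(h),w_i\rangle\ge\delta_1|G(h)|-2M$. Adding these two inequalities yields $|G(h)|\le4M/\delta_1$.

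A bounded number of such enlargements reaches $h_0$, so $|G(h_0)|\,|h_0|\le C\phi(h_0)$. Finally,

$$1-\langle Jx,y\rangle\le\|y+h_0\|-\langle Jx,y\rangle=\langle G(h_0),h_0\rangle\le C\phi(h_0)\le2C(1-\eta(x)).\qquad∎$$

## 4. A length estimate

In this section we work in the Euclidean space $\mathbb R^n$. The error term in (4.1) is included to make an induction on the dimension possible.

**Lemma 9.** *For each integer $d\ge0$ and each $c\in(0,1]$ there is $\gamma=\gamma(d,c)\in(0,c]$ with the following property. Let $N\ge1$, let $0=t_0\le\dots\le t_N=T$, and let $y_0,\dots,y_N\in\mathbb R^n$ satisfy $|y_k-y_{k-1}|\le\Delta_k:=t_k-t_{k-1}$. Let $\theta_1,\dots,\theta_N$ lie in the unit ball and in an affine subspace of dimension $d$. Put $\beta_k=\langle\theta_k,y_k\rangle-c\Delta_k$. If*

$$\langle\theta_k,y_j\rangle\le\beta_k+\gamma(t_k-t_j)\qquad(0\le j<k\le N), \tag{4.1}$$

*then*

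$$V:=\max_{1\le k,m\le N}\big(\langle\theta_k,y_m\rangle-\beta_k\big)\ge\gamma T.$$

*Proof.* If $d=0$, then (4.1) gives $\langle\theta_1,y_k-y_{k-1}\rangle\ge(c-\gamma)\Delta_k$ for all $k$. So $V\ge(c-\gamma)T$, and $\gamma=c/2$ works. For $d\ge1$ put

$$\sigma=\gamma(d-1,c/2),\qquad\omega=\frac\sigma8\cdot\frac{(\sigma^2/64)^d}{d!},\qquad\gamma=\frac\omega3.$$

For an interval of indices $I=(p,q]$, let $\ell(I)=t_q-t_p$, and let $V(I)$ be the maximum above restricted to $k,m\in I$. Call $I$ *thin* if the vectors $\theta_k$, $k\in I$, lie within distance $\sigma$ of an affine subspace $F$ of dimension $d-1$.

Suppose that $I$ is thin, and let $\theta_k'$ be one half of the orthogonal projection of $\theta_k$ onto $F$. These vectors lie in the unit ball. They satisfy (4.1) on $I$ with $c/2$ in place of $c$ and $\sigma$ in place of $\gamma$. By induction there are $k,m\in I$ with $\langle2\theta_k',y_m-y_k\rangle+c\Delta_k\ge2\sigma\ell(I)$. Since $|2\theta_k'-\theta_k|\le\sigma$, we get $V(I)\ge\sigma\ell(I)$.

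Starting from the left, partition $(0,N]$ into shortest possible non-thin intervals, called *blocks*, and a thin remainder of length $\ell_0\ge0$. A block is the union of a thin interval and a singleton, which is also thin. So $V(I)\ge\sigma\ell(I)/2$ for each block $I$.

In a block we can successively choose $d+1$ of the vectors $\theta_i$, each at distance more than $\sigma$ from the affine hull of those chosen before. They span a simplex $\Sigma_I$ of $d$-dimensional volume at least $\sigma^d/d!$.

Define convex functions $f_0\le f_1\le\dots\le f_N$ by

$$f_0(\theta)=\max_{1\le m\le N}\langle\theta,y_m\rangle-V,\qquad f_j(\theta)=\max\{f_{j-1}(\theta),\ \langle\theta,y_j\rangle+\gamma t_j\}.$$

Then $f_N-f_0\le V+\gamma T$. By (4.1) and the definition of $V$, we have $f_j(\theta_k)\le\beta_k+\gamma t_k$ whenever $j<k$.

Consider a block $I=(p,q]$ of length $\ell$, and let $k,m\in I$ attain $V(I)$. The function

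$$\varphi(\theta)=\langle\theta,y_m\rangle+\gamma t_m-f_p(\theta)$$

is concave and is at most $f_q-f_p$. It satisfies $\varphi(\theta_k)\ge\sigma\ell/2-\gamma\ell\ge\sigma\ell/4$, and $\varphi(\theta_i)\ge-2\ell$ for all $i\in I$. Therefore $f_q-f_p\ge\sigma\ell/8$ on the simplex $(1-\sigma/32)\theta_k+(\sigma/32)\Sigma_I$.

Integrate $f_q-f_p\ge0$ over the intersection of the unit ball with the given affine subspace. This set has volume at most $2^d$. Summing over the blocks gives $V+\gamma T\ge\omega(T-\ell_0)$. Since also $V\ge\sigma\ell_0\ge\omega\ell_0$, we obtain $2V\ge(\omega-\gamma)T=2\gamma T$. ∎

**Proposition 10.** *Let $z,a_0,a_1,\ldots\in\mathbb R^n$ and $c\in(0,1]$, and let $K_k$ be the convex hull of $\{z,a_k,a_{k+1},\dots\}$. If*

$$\operatorname{dist}(a_k,K_{k+1})\ge c\,|a_{k+1}-a_k|\quad\text{for all }k,$$

*then $\sum_k|a_{k+1}-a_k|\le C|a_0-z|$, where $C$ depends only on $n$ and $c$.*

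*Proof.* Assume that $z=0$. Put $\gamma=\gamma(n,c)$ and $L(m)=\sum_{k<m}|a_{k+1}-a_k|$. For each $k$ there is $\theta$ in the unit ball such that $\langle\theta,a_k-x\rangle\ge c|a_{k+1}-a_k|$ for all $x\in K_{k+1}$. Apply Lemma 9 to the reversed sequence $a_m,\dots,a_0$, with $m\ge1$. Since $K_m\subseteq K_{k+1}$ for $k<m$, we get an index $m'<m$ with

$$\operatorname{dist}(a_{m'},K_m)\ge\gamma L(m). \tag{4.2}$$

If $L(m)>2|a_0|/\gamma$, then $|a_{m'}|\le2L(m)$ and $L(m')\ge|a_{m'}|-|a_0|\ge\gamma L(m)/2$.

Start from any $m_0$, and put $m_{i+1}=m_i'$ until the first $r$ with $L(m_r)\le2|a_0|/\gamma$. The points $p_i=a_{m_{i+1}}/L(m_i)$, $i<r$, lie in the ball of radius $2$. For $i<j<r$ we have $L(m_j)p_i\in[0,a_{m_{i+1}}]\subseteq K_{m_j}$, so (4.2) gives $|p_j-p_i|\ge\gamma$. Comparing volumes yields $r\le(1+4/\gamma)^n$. Finally, $L(m_0)\le(2/\gamma)^{r+1}|a_0|$. ∎

## 5. Convergence of the alternating projections

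The following lemma replaces the Fejér inequality of the Euclidean case.

**Lemma 11.** *Let $a\in A$, $b=P_Ba$, $a'=P_Ab$, and*

$$Z=\{z\in A:\operatorname{dist}(z,B)\le\|b-a'\|\}.$$

*If $a'\neq b$, assume that the inequality in (3.2) holds for $x=(b-a)/\|b-a\|$ and $y=(b-a')/\|b-a'\|$. Then*

$$\|a'-a\|\le(1+1/\delta)\operatorname{dist}(a,Z).$$

*Proof.* If $a'=b$, then $Z\subseteq B$ and the claim is clear. Otherwise write $b-a=rx$ and $b-a'=sy$, where $r\ge s>0$. Put $\xi=Jx$ and $\eta=Jy$, and let $z\in Z$.

By (2.1), $B\subseteq\{\xi\ge\xi(b)\}$. As $\operatorname{dist}(z,B)\le s$, this gives $\xi(z-b)\ge-s$. Since $z\in A$, (2.1) also gives $\eta(z-b)\le\eta(a'-b)=-s$.

The first inequality implies $r-s\le\xi(z-a)\le\|z-a\|$. The two together imply

$$(\xi-\eta)(z-a)\ge(\xi-\eta)(b-a)=r(1-\eta(x))\ge\delta r\|\xi-\eta\|\,\|x-y\|.$$

Hence $r\|x-y\|\le\|z-a\|/\delta$. It remains to note that $a'-a=r(x-y)+(r-s)y$. ∎

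**Theorem 12.** *If $\dim X\ge3$, then the following are equivalent.*

*(i) The uniform angle condition holds.*

*(ii) There is $L$ such that the metric projection onto every nonempty closed convex set is $L$-Lipschitz.*

*(iii) There is $K$ such that, for all closed convex sets $A,B$ whose distance is attained, every orbit $(a_k,b_k)$ converges to a best approximation pair and*

$$\sum_{k=0}^\infty\|a_{k+1}-a_k\|\le K\operatorname{dist}(a_0,E).$$

*(iv) There is $K$ such that $\sup_k\|a_k\|\le K\|a_0\|$ for every orbit of every pair of hyperplanes through the origin.*

*Proof.* (i)⇒(ii) is Proposition 6(i).

(ii)⇒(i). Let $M=M_{x,y}$ and $m\in M$. By (2.1), $P_M(m+\alpha x)=m$ and $P_M(-\beta y)=0$ for all real $\alpha,\beta$. Hence $\|m\|\le L\|m+\alpha x+\beta y\|$, and Lemma 7 applies.

(i)⇒(iii). Let $z\in E$ be nearest to $a_0$. The convex set $\{x\in A:\operatorname{dist}(x,B)\le\|b_k-a_{k+1}\|\}$ contains $z$ and, by Lemma 1, every $a_j$ with $j>k$. By Lemmas 8 and 11, the hypothesis of Proposition 10 holds with a constant $c$ depending only on $X$. This proves the length bound. By Lemma 1, the limit is a best approximation pair.

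(iii)⇒(iv) follows from $0\in E$.

(iv)⇒(i). Take $A=\ker Jy$ and $B=\ker Jx$, where $x\ne\pm y$. Then $P_Az=z-\langle Jy,z\rangle y$ and $P_Bz=z-\langle Jx,z\rangle x$. The map $P_AP_B$ is the identity on $M_{x,y}$. On the line $A\cap\operatorname{span}\{x,y\}$ it is multiplication by $\langle Jx,y\rangle\langle Jy,x\rangle\in(-1,1)$. So the orbit of $a_0=P_Az$ converges to $\Pi_{x,y}z$. Thus $\|\Pi_{x,y}\|\le2K$, and Lemma 7 applies. ∎

If the norm is $C^2$ near $v\in S_X$, let $Q_v$ denote its Hessian at $v$, restricted to $\ker Jv$.

**Corollary 13.** *(i) If the norm is $C^2$ away from the origin and every $Q_v$ is positive definite, then $X$ has the Cheney–Goldstein property. If $\dim X\ge3$, it satisfies all the conditions of Theorem 12.*

*(ii) Let $A,B$ be disjoint compact convex sets whose gap vector has direction $v$. If the norm is $C^2$ near $v$ and $Q_v$ is positive definite, then every orbit converges. This holds in $\ell_p^n$, $1<p<\infty$, whenever $v$ has no zero coordinate.*

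*Proof.* Suppose that $Q_v$ is positive definite. For unit vectors $x,y$ near $v$, Taylor's formula gives $1-\langle Jy,x\rangle\ge c\|x-y\|^2$ and $\|Jx-Jy\|\le C\|x-y\|$. So (3.2) holds near $v$.

Part (i) follows by compactness, with Proposition 4 covering the plane. In (ii), Lemma 1 shows that $b_k-a_k$ and $b_k-a_{k+1}$ tend to the gap vector. Hence Lemma 11 and Proposition 10 apply to a tail of the orbit. ∎

In dimension three, no uniformity is required.

**Theorem 14.** *If $\dim X=3$ and the angle condition holds at every point of $S_X$, then $X$ has the Cheney–Goldstein property.*

*Proof.* Let $A,B$ be compact and convex, and put $d=\operatorname{dist}(A,B)$. Suppose that the set $\Omega\subseteq E$ of cluster points of $(a_k)$ has more than one point. By Lemma 1, $a_{k+1}-a_k\to0$. So $\Omega$ is connected, and hence uncountable.

Put $x_{2k}=a_k$, $x_{2k+1}=b_k$ and $r_k=\|x_{k+1}-x_k\|$. All $r_k$ are positive, since otherwise the orbit is eventually constant. Define

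$$u_k=(-1)^k(x_{k+1}-x_k)/r_k,\qquad\xi_k=Ju_k,\qquad\theta_k=\|\xi_{k+1}-\xi_k\|.$$

Applying (2.1) at $x_{k+1}$ and $x_{k+2}$ gives $r_{k+1}\le r_k\,\xi_{k+1}(u_k)$ and

$$\xi_k(b-a)\ge r_{k+1}-\theta_k\max\{\|a-x_{k+1}\|,\|b-x_{k+1}\|\}\qquad(a\in A,\ b\in B). \tag{5.1}$$

For each $\varepsilon>0$, compactness gives $c>0$ such that $r_{k+1}\le(1-c)r_k$ whenever $\theta_k\ge\varepsilon$. Since $(r_k)$ is nonincreasing,

$$\sum_{k:\ \theta_k\ge\varepsilon}r_k<\infty. \tag{5.2}$$

Let $\mathcal N$ be the set of $\zeta\in S_{X^*}$ such that $\zeta(b-a)\ge d$ on $A\times B$. For every open set $O\supseteq\mathcal N$ we claim that

$$\sum_{k:\ \xi_k\notin O}r_k<\infty. \tag{5.3}$$

If $d>0$ and the gap vector is $dv$, then $\mathcal N=\{Jv\}$ and $u_k\to v$, so the sum has finitely many terms. If $d=0$, then (5.1) and compactness show that $\xi_k\in O$ whenever $\theta_k$ is small enough. In this case (5.3) follows from (5.2). We now distinguish four cases.

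*Case 1: $\mathcal N=\emptyset$.* By (5.3) with $O=\emptyset$, the orbit has finite length, a contradiction.

*Case 2: $\mathcal N=\{\zeta,-\zeta\}$.* Then $A\cup B$ lies in a plane, contrary to Proposition 4.

*Case 3: $\mathcal N$ contains two independent functionals.* Then $d=0$, and $E=A\cap B$ is a segment in a line $\Lambda$ on which both functionals are constant. Each of them separates $A$ from $B$, so $\operatorname{dist}(x_k,\Lambda)\le Cr_k$ for some $C$.

Choose $z\in\Omega$ in the relative interior of $E$. If $x_{k+1}$ is near $z$, then its nearest point $s\in\Lambda$ lies in $E$. Now (5.1) with $a=b=s$ gives $\theta_k\ge1/C$. By (5.2), the steps ending near $z$ have finite total length. Since $r_k\to0$ and $z$ is a cluster point, it follows that $x_k\to z$, a contradiction.

*Case 4: $\mathcal N=\{\zeta\}$, where $\zeta=Jv$.* Use the coordinates at $v$, and translate so that $E\subseteq H$. Then $A\subseteq\{\zeta\le0\}$ and $E+dv\subseteq B\subseteq\{\zeta\ge d\}$. Put $y_k=\bar x_k$ and $w_k=y_{k+1}-y_k$. The set of cluster points of $(y_k)$ is $\Omega$, and $w_k\to0$.

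Call $k$ *regular* if $u_k$ is a positive multiple of $v+h$, with $h$ in a fixed neighborhood of $0$ on which (3.1) holds. By (5.3), the sum of $|w_k|$ over the irregular $k$ is finite.

For regular $k$ with $w_k\ne0$, the vector $w_k$ is a positive multiple of $(-1)^kh$. Represent $(-1)^k\Gamma(h)$, up to a positive factor, by a Euclidean unit vector $n_k\in H$. For some fixed $\delta\in(0,1]$,

$$\langle n_k,w_k\rangle\ge\delta|w_k|,\qquad\langle n_k,s-y_{k+1}\rangle\ge0\quad(s\in E). \tag{5.4}$$

The first inequality is (3.1). For the second, (2.1) gives $\langle\Gamma(h),s-y_{k+1}\rangle\ge\zeta(x_{k+1})-d\ge0$ when $k$ is even, and $\langle\Gamma(h),s-y_{k+1}\rangle\le\zeta(x_{k+1})\le0$ when $k$ is odd.

The normal cones of $E$ in the plane $H$ have pairwise disjoint interiors. So we can choose $z\in\Omega$ whose normal cone lies in a line $\mathbb R\nu$, with $|\nu|=1$. By compactness, $z$ has a neighborhood $W$ with the following property: if $y\in W$, $|n|=1$ and $\langle n,s-y\rangle\ge0$ on $E$, then $n$ is within $\delta/4$ of $\nu$ or of $-\nu$.

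Let $D_k$ be the Euclidean distance from $y_k$ to $E$. Suppose that $k$ is regular, $w_k\neq0$ and $y_{k+1}\in W$. Let $m$ be the unit vector pointing from $y_{k+1}$ to its nearest point in $E$; if $D_{k+1}=0$, let $m=n_k$. Then $\langle m,s-y_{k+1}\rangle\ge D_{k+1}$ on $E$, and $\langle m,n_k\rangle\ge0$ by (5.4). Hence $|m-n_k|\le\delta/2$, and

$$D_k\ge D_{k+1}+\langle m,w_k\rangle\ge D_{k+1}+\tfrac\delta2|w_k|.$$

For irregular $k$ we have $D_{k+1}\le D_k+|w_k|$. Thus, as long as the sequence stays in $W$ after an index $j$, its length from that index is at most

$$\frac2\delta D_j+\Big(1+\frac2\delta\Big)\sum_{k\ge j\text{ irregular}}|w_k|.$$

Choose $j$ large with $y_j$ sufficiently close to $z$. Since $w_k\to0$, the sequence never leaves $W$ again. It therefore converges, a contradiction. ∎

## 6. Divergence of the alternating projections

Suppose that the angle condition fails at $v$, and use the coordinates at $v$. By (3.1) there are nonzero $h_j\to0$ in $H$ such that

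$$\frac{h_j}{\|h_j\|}\to e,\qquad\frac{\Gamma(h_j)}{\|\Gamma(h_j)\|}\to\nu,\qquad\nu(e)=0. \tag{6.1}$$

In particular $\dim H\ge2$. We build the orbit first and obtain the sets as convex hulls. Each part of the orbit confines the later parts to a half-space. The point of (6.1) is that one can travel along $e$ while imposing a half-space whose boundary is almost parallel to $e$.

**Definition 15.** Consider a finite sequence $a_0,b_0,\dots,b_{N-1},a_N$, with consecutive terms distinct, and a number $\beta>\alpha:=\zeta(a_N)$. Put $z=\bar a_N$ and

$$\begin{aligned}\mathcal A&=\{x:\langle J(b_{k-1}-a_k),x-a_k\rangle<0\text{ for }1\le k\le N\},\\ \mathcal B&=\{x:\langle J(b_k-a_k),x-b_k\rangle>0\text{ for }0\le k<N\}.\end{aligned}$$

These data form a *configuration* if the following conditions hold.

- (C1) Every $a_i$ satisfies the non-strict forms of the inequalities defining $\mathcal A$, and every $b_i$ satisfies those defining $\mathcal B$.
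- (C2) $\zeta(a_i)<\alpha$ and $\zeta(b_i)>\beta$ for all $i<N$.
- (C3) $z+\beta v\in\mathcal B$.

We call $z$ the *position* of the configuration. Its *room* is the relatively open convex set

$$U=\{y\in H:\|y\|<4,\ y+\alpha v\in\mathcal A,\ y+\beta v\in\mathcal B\}.$$

**Lemma 16.** *Given a configuration, a compact set $K\subseteq U\setminus\{z\}$ and $\varepsilon>0$, there is $\lambda_0>0$ with the following property. Let $h\in H$ with $0<\|h\|<\lambda_0$, let $\varsigma\in\{1,-1\}$, and let $q\in K$ lie on the ray $z+\mathbb R_+\varsigma h$. Then the sequence extends to a configuration, with data $\alpha',\beta',z',U'$, such that:*

- *$\alpha<\alpha'<\beta'<\beta$ and $\beta'-\alpha'>\beta-\alpha-\varepsilon$;*
- *$\|z'-q\|<\varepsilon$, and the added points are within $\varepsilon$ of $[z,q]+\{\alpha,\beta\}v$;*
- *$U'\supseteq\{y\in K:\varsigma\langle\Gamma(h),y-z'\rangle>0\}$.*

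*Proof.* Put $g=\varsigma\Gamma(h)/\|\Gamma(h)\|$. For small $\lambda,\mu>0$ let

$$h_+=\Gamma^{-1}(\lambda g),\quad h_-=\Gamma^{-1}(-\mu g),\quad\xi=\zeta+\lambda g,\quad\eta=\zeta-\mu g.$$

Then $\xi$ and $\eta$ are positive multiples of $J(v+h_+)$ and $J(v+h_-)$. The numbers $p_+=g(h_+)$ and $p_-=-g(h_-)$ are positive by (2.2). For $k\ge N$ define

$$b_k=a_k+s_k(v+h_+),\qquad a_{k+1}=b_k-t_k(v+h_-),$$

where

$$s_N=\frac{\beta-\alpha}{1+\lambda p_+},\qquad t_k=\vartheta s_k,\qquad\vartheta=\frac{1-\mu p_+}{1+\mu p_-},\qquad s_{k+1}=\frac{1-\lambda p_-}{1+\lambda p_+}\,t_k.$$

Direct substitution gives

$$\eta(a_k)=\eta(z+\alpha v),\qquad\xi(b_k)=\xi(z+\beta v)\qquad(k\ge N). \tag{6.2}$$

The numbers $\beta-\alpha>s_N>t_N>s_{N+1}>\cdots$ decrease geometrically to zero. Hence $\zeta(a_k)$ increases strictly from $\alpha$, and $\zeta(b_k)$ decreases strictly from a value below $\beta$.

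The points $a_k$ advance along a ray, with $\bar a_{k+1}-\bar a_k=s_kw$ and $w=h_+-\vartheta h_-$. The two sequences have a common limit $o$. By (6.2), $(\lambda+\mu)g(\bar o-z)=\beta-\alpha$, so $\|\bar o-z\|\ge(\beta-\alpha)/(\lambda+\mu)$.

If $\varsigma=1$, take $\lambda=\|\Gamma(h)\|$, so that $h_+=h$. If $\varsigma=-1$, take $\mu=\|\Gamma(h)\|$, so that $h_-=h$. Take the other parameter to be smaller than this one, and so small that the directions of $w$ and $\varsigma h$ differ by less than $\lambda_0$. Stop at the first index $M$ with $\|\bar a_M-z\|\ge\|q-z\|$, and put $z'=\bar a_M$ and $\alpha'=\zeta(a_M)$.

As $\lambda_0\to0$, the following statements hold uniformly in $h,\varsigma,q$. The index $M>N$ exists, $z'-q\to0$, and $\bar b_k-\bar a_k\to0$. Moreover, by (6.2), for $N\le k\le M$,

$$\zeta(a_k)-\alpha=\mu g(\bar a_k-z)\to0,\qquad\beta-\zeta(b_k)=\lambda g(\bar b_k-z)\to0.$$

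We verify (C1) for small $\lambda_0$. The new $b_k$ are close to the compact set $\operatorname{conv}(K\cup\{z\})+\beta v\subseteq\mathcal B$, so they lie in $\mathcal B$. Similarly $a_M\in\mathcal A$. The new $a_k$ lie on $[a_N,a_M]$ and therefore satisfy the old inequalities. There are only two new inequalities, namely $\eta(x)\le\eta(z+\alpha v)$ and $\xi(x)\ge\xi(z+\beta v)$. The new points and $a_N$ satisfy the relevant one with equality, by (6.2). The older points satisfy it by (C2), because $\lambda$ and $\mu$ are small.

Next, $z'+\zeta(b_{M-1})v=b_{M-1}-t_{M-1}h_-$ and $\xi(-h_-)=\lambda p_->0$. So for $\beta'$ slightly smaller than $\zeta(b_{M-1})$, the point $z'+\beta'v$ satisfies the new inequality for $\xi$ strictly. It also lies in $\mathcal B$. This gives (C3), and (C2) follows from the monotonicity noted above.

Finally, let $y\in K$ satisfy $g(y-z')>0$. The points $y+\alpha'v$ and $y+\beta'v$ lie in $\mathcal A$ and $\mathcal B$, respectively, when $\lambda_0$ is small. They satisfy the new inequalities strictly, because $\eta(y-z')<0<\xi(y-z')$. Hence $y\in U'$. ∎

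We call an application of Lemma 16 a *move*.

**Theorem 17.** *If the angle condition fails at some point of $S_X$, then there are disjoint compact convex sets $A,B\subseteq X$ with a divergent orbit. Equivalently, if $X$ has the Cheney–Goldstein property, then all its metric projections onto closed convex sets are pointwise Lipschitz.*

*Proof.* Suppose that the room of a configuration contains a closed segment $\sigma$, parallel to $e$, of length greater than $1+2\tau$, where $0<\tau\le1/2$. We claim that two moves, each with arbitrarily small $\varepsilon$, achieve one of the following outcomes.

(a) The second move shifts the position by at least $\tau/2$, and the new room contains a segment parallel to $e$ of length greater than $1+2\tau$.

(b) The second move shifts the position by at least $1/2$, and the new room contains a segment parallel to $e$ of length greater than $1+\tau$.

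*The first move.* Translate $\sigma$ slightly so that $z\notin\sigma$. Choose $\rho>0$ such that the closed $3\rho$-neighborhood $K$ of $\sigma$ in $H$ lies in $U\setminus\{z\}$. Take $\lambda_0$ from Lemma 16, with $\varepsilon\le\rho$. Fix $t>0$ such that $\|t(m-z)\|<\lambda_0$ for all $m\in\sigma$.

Consider the continuous function $m\mapsto\langle\Gamma(t(m-z)),e\rangle$ on $\sigma$. It is nonnegative at the first endpoint, or nonpositive at the last endpoint, or it has a zero. In each case there is $m\in\sigma$ such that $g=\Gamma(t(m-z))$ satisfies $g(y-m)\ge0$ for all $y\in\sigma$. Write $\sigma=m+[-l_-,l_+]e$.

We may replace $(e,\nu)$ by $(-e,-\nu)$; this corresponds to using $\varsigma=-1$ in the second move. After doing so if necessary, one of the following holds.

- (a′) $l_-,l_+\ge\tau$, $g(e)=0$, and $g$ is not a negative multiple of $\nu$.
- (b′) $l_-<\tau$, $l_+>1+\tau$, and $g(e)\ge0$.

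In case (a′) choose $f\in H$ with $\|f\|\le\rho$, $g(f)>0$ and $\nu(f)>0$.

In both cases choose $\tilde g\in H^*$ close to $g$ with $\tilde g(e)>0$, and put $\tilde h=\Gamma^{-1}(\tilde g)$. We take $\tilde g$ so close that $\|\tilde h\|<\lambda_0$, that $q=z+\tilde h/t$ is within $\rho$ of $m$, and, in case (a′), that $\tilde g(f-l_-e)>0$.

Make the move with $\tilde h$, $\varsigma=1$ and $q$. The new position $z_1$ is within $2\rho$ of $m$. The new room $U_1$ contains $\{y\in K:\tilde g(y-z_1)>0\}$, and in particular it contains $z_1+(0,l_+]e$.

In case (a′) it also contains $\sigma'=z_1+f+[-l_-,l_+]e$. In case (b′) choose $l>0$ with $l_+-l>1+\tau$. Then choose a small $f\in H$ with $\nu(f)>0$ such that $\sigma'=z_1+f+[l,l_+]e\subseteq U_1$. In both cases,

$$\nu(y-z_1)=\nu(f)>0\qquad(y\in\sigma').$$

*The second move.* Let $K_1\subseteq U_1\setminus\{z_1\}$ be the union of $\sigma'$ and a small closed ball about $z_1+l_+e$. Take $\varepsilon<\min\{\nu(f),l_+\}/2$. For large $j$, make the move with $K_1$, with $h=h_j$, with the sign $\varsigma$ fixed above, and with $q=z_1+l_+\varsigma h_j/\|h_j\|$. The new position $z_2$ satisfies $\|z_2-z_1\|\ge l_+/2$. By (6.1), uniformly for $y\in\sigma'$,

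$$\frac{\varsigma\langle\Gamma(h_j),y-z_2\rangle}{\|\Gamma(h_j)\|}\ge\nu(y-z_1-l_+e)-\varepsilon-o(1)=\nu(f)-\varepsilon-o(1)>0.$$

So the new room contains $\sigma'$. This proves the claim.

*The orbit.* Start with $N=0$, $a_0=0$, $\beta=1$ and $\tau=1/2$. Repeat the two moves indefinitely, halving $\tau$ after each outcome (b). Choose the numbers $\varepsilon$ to have sum less than $1/2$. Either (b) occurs infinitely often or $\tau$ is eventually constant. In both cases the positions do not converge.

The resulting sequences $(a_k)$ and $(b_k)$ are bounded, and $\zeta(b_i-a_k)\ge1/2$ for all $i,k$. Their closed convex hulls $A$ and $B$ are therefore compact and disjoint. By (C1) and (2.1), $b_k=P_Ba_k$ and $a_{k+1}=P_Ab_k$ for all $k$.

The last assertion of the theorem follows from Proposition 6. ∎

**Corollary 18.** *(i) If $\dim X=3$, then the following are equivalent: $X$ has the Cheney–Goldstein property; the angle condition holds at every point of $S_X$; every metric projection onto a closed convex set is pointwise Lipschitz.*

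*(ii) In any dimension, suppose that the norm is $C^2$ away from the origin and that no $Q_v$ is zero. Then $X$ has the Cheney–Goldstein property if and only if every $Q_v$ is positive definite.*

*Proof.* Part (i) combines Proposition 6 with Theorems 14 and 17. In (ii), sufficiency is Corollary 13. For necessity, take $e,f\in H$ with $e\ne0$, $Q_ve=0$ and $Q_vf\neq0$. On $H$ we have $\Gamma(h)=Q_vh+o(\|h\|)$. So (3.1) fails for $h=t(e+\varepsilon f)$, on letting first $t\to0$ and then $\varepsilon\to0$. Now apply Theorem 17. ∎

In $\ell_p^3$ more can be said.

**Theorem 19.** *Let $1<p<\infty$, $p\ne2$, and $d\ge0$. In $\ell_p^3$ there are a half-space $A$ and closed convex sets $B,B'$, each at attained distance $d$ from $A$, with the following properties. The set $B$ is compact and $(A,B)$ has a divergent orbit. The pair $(A,B')$ has an orbit with $\|a_k\|\to\infty$.*

*Proof.* Let $v=2^{-1/p}(1,1,0)$, so that $H$ is spanned by $(1,-1,0)$ and $(0,0,1)$. For small $h=(x,-x,y)$, the values of $\Gamma(h)$ at these two vectors are, up to a common positive factor,

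$$(2^{-1/p}+x)^{p-1}-(2^{-1/p}-x)^{p-1}\qquad\text{and}\qquad|y|^{p-1}\operatorname{sgn}y.$$

If $p>2$, put $f=(1,-1,0)$ and $e=(0,0,1)$. If $p<2$, interchange them. For $\alpha\ne0$ and $\beta>0$, the functional $g=\Gamma(t(\alpha e+\beta f))$ then satisfies

$$g(f)>0,\qquad\alpha g(e)>0,\qquad g(e)/g(f)\to0\quad(t\downarrow0). \tag{6.3}$$

Let $z_j=c_je-2^{-j}f$ for $j\ge0$, where $c_j=(-1)^j$ for $B$ and $c_j=j$ for $B'$. Put $z_\infty=0$, $w_j=z_{j+1}-z_j$, and $G_j(t)=\langle\Gamma(tw_j),w_j\rangle>0$. By (6.3), for each $j$ and all sufficiently small $t>0$,

$$\langle\Gamma(tw_j),z_i-z_{j+1}\rangle\ge m_j(t):=2^{-j-3}\langle\Gamma(tw_j),f\rangle>0\qquad(j+2\le i\le\infty). \tag{6.4}$$

Define

$$N_j(t,\sigma)=\frac{\log\big(1+G_j(t)/(d+\sigma)\big)}{\log\big(1+tG_j(t)\big)}.$$

We choose inductively compact intervals $I_j=[t_j',t_j'']\subset(0,\infty)$ and numbers $\sigma_j>0$ with the following properties. Conditions involving $j-1$ are omitted for $j=0$.

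1. For $t\in I_j$, (6.4) holds, $G_j(t)\le\sigma_{j-1}/2$, and $|\langle\Gamma(tw_j),z_i-z_j\rangle|\le\min_{I_{j-1}}G_{j-1}$ for all $i<j$.
2. $\sigma_j\le\sigma_{j-1}/2$ and $\sigma_j\le\min_{I_j}m_j$.
3. $N_j(t_j',\sigma)\ge N_j(t_j'',\sigma)+1$ for $0<\sigma\le\sigma_j$.

Property 1 holds once $t_j''$ is small. Properties 2 and 3 are then obtained by taking first $t_j'$ and then $\sigma_j$ small. For $d>0$ this works because $N_j(t,0)\sim1/(dt)$ as $t\downarrow0$. For $d=0$ it works because $N_j(t,\sigma)\sim\log(1/\sigma)/\log(1+tG_j(t))$ as $\sigma\downarrow0$.

For $(t_j)\in\prod_jI_j$ put $S_j=d+\sum_{i\ge j}G_i(t_i)$ and $S_\infty=d$. Then $0<S_{j+1}-d\le\sigma_j$. Given $j$ and the $t_i$ with $i>j$, property 3 lets us choose $t_j$ so that $N_j:=N_j(t_j,S_{j+1}-d)$ is an integer. Working backwards, we can arrange this for any finite initial set of indices. Each such requirement is closed in the compact product $\prod_jI_j$, so it can be arranged for all $j$ at once. Thus

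$$S_j=S_{j+1}\big(1+t_jG_j(t_j)\big)^{N_j},\qquad N_j\in\{1,2,\dots\}. \tag{6.5}$$

Put $g_j=\Gamma(t_jw_j)$ and $\ell_j(y)=S_{j+1}-g_j(y-z_{j+1})$. Then $\ell_j(z_i)=S_i$ for $i=j,j+1$. For $i<j$, property 1 gives $\ell_j(z_i)\le S_{j-1}\le S_i$. For $i\ge j+2$, (6.4) and property 2 give $\ell_j(z_i)\le d\le S_i$.

Let $A=\{\zeta\le0\}$, and let $B$ (respectively $B'$) be the closed convex hull of $\{z_i+S_iv:0\le i\le\infty\}$. Its distance from $A$ is $d$, attained at $dv$. By the inequalities just proved, $\zeta+g_j$ attains its minimum over this hull on the segment $\{y+\ell_j(y)v:y\in[z_j,z_{j+1}]\}$.

Suppose that $a\in[z_j,z_{j+1}]$ and $s:=\ell_j(a)/(1+t_jG_j(t_j))\ge S_{j+1}$. Then $a'=a+st_jw_j$ satisfies $\ell_j(a')=s$, so $a'\in[z_j,z_{j+1}]$. By (2.1), the projection of $a$ onto the hull is $a+s(v+t_jw_j)=a'+sv$. The projection of this point onto $A$ is $a'$.

By (6.5), the orbit of $z_0$ therefore runs along $[z_j,z_{j+1}]$ in exactly $N_j$ steps, for every $j$. Both assertions follow. ∎

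Every $L_p$ space of dimension at least three contains $\ell_p^3$ isometrically. So for $p\ne2$, alternating metric projections onto two intersecting closed convex subsets of such a space need not converge even weakly.

## 7. The alternating simultaneous HLWB algorithm

In the alternating simultaneous Halpern–Lions–Wittmann–Bauschke (HLWB) algorithm of [5], $A=\bigcap_iA_i$ and $B=\bigcap_jB_j$. A sweep for $A$ consists of steps

$$y\mapsto\tau u+(1-\tau)\sum_i\alpha_iP_{A_i}y,$$

with positive weights $\alpha_i$ summing to one. A sweep for $B$ is similar, with weights $\beta_j$. The anchor $u$ is the starting point of the sweep in the HLWB iteration, and the current point in the displayed iterates of [5, Section 5]. The next result applies to both readings.

We use Kakutani's theorem [12]: a real normed space of dimension at least three is an inner product space if each of its two-dimensional subspaces is the range of a linear projection of norm one.

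**Theorem 20.** *Suppose that $\dim X\ge3$ and that $X$ is not Euclidean. Let $(\alpha_i)_{i=1}^3$ and $(\beta_i)_{i=1}^3$ be positive weights. There are closed balls $A_1,A_2,A_3,B_1,B_2,B_3$ such that $A$ and $B$ are nonempty and disjoint, their best approximation pair is unique, and $0\notin A\cup B$, but the algorithm started at $0$ stays at $0$ for all steering parameters.*

*Proof.* Let $Y$ be a two-dimensional subspace, and let $F$ be the span of $J(Y\setminus\{0\})$. If $\dim F=2$, then the annihilator $M$ of $F$ has codimension two. Also $\|y\|=\langle Jy,y+m\rangle\le\|y+m\|$ for nonzero $y\in Y$ and $m\in M$. So the projection onto $Y$ along $M$ has norm one.

By Kakutani's theorem, some $Y$ therefore contains vectors $p_1,p_2,p_3$ with $Jp_1,Jp_2,Jp_3$ linearly independent. No two of the $p_i$ are parallel. After multiplying them by nonzero scalars, we may assume that $\sum_i\alpha_ip_i=0$.

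Let $A_i$ be the ball with center $(1+R)p_i$ and radius $R\|p_i\|$. Then $P_{A_i}0=p_i$, and $Jp_i\ge\|p_i\|$ on $A_i$. By independence, there is $z$ with $\langle Jp_i,z-p_i\rangle>0$ for all $i$. As $R\to\infty$,

$$\|Rp_i+(p_i-z)\|-\|Rp_i\|\to\langle Jp_i,p_i-z\rangle<0,$$

so $z\in A$ for large $R$. Construct the $B_i$ in the same way from the vectors $-(\alpha_i/\beta_i)p_i$.

The functional $Jp_1$ is positive on $A$ and negative on $B$. Both sets are compact and strictly convex, so the best approximation pair exists and is unique [16, Theorem 4.2]. Finally, $\sum_i\alpha_iP_{A_i}0=\sum_i\beta_iP_{B_i}0=0$. ∎

## 8. Concluding remarks and lines for further investigation

Theorem 12 is special to two sets. Scale the vectors in the last proof so that $p_1+p_2+p_3=0$, and put $x_i=p_1+\dots+p_i$. The half-spaces $\{x:\langle Jp_i,x-x_i\rangle\ge0\}$ have a common point, yet cyclic projections onto them run forever around the triangle $x_1,x_2,x_3$.

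Several questions remain open. In dimensions four and higher we have characterized the quantitative form of the Cheney–Goldstein theorem. For mere convergence, however, we do not decide the case of norms that satisfy the angle condition at every point but not uniformly. The proof of Theorem 14 uses the fact that $H$ is a plane.

The constant $K$ obtained in Theorem 12 grows very rapidly with the dimension, and its true size is unknown to us. It would also be useful to know whether Theorem 12 survives summable errors in the projections. That would allow $P_A$ and $P_B$ to be computed by inner iterations suited to the norm.

## References

[1] R. Aharoni, Y. Censor and Z. Jiang, Finding a best approximation pair of points for two polyhedra, *Comput. Optim. Appl.* 71 (2018), 509–523.

[2] C. Bargetz and F. Luggin, Observations on the metric projection in finite dimensional Banach spaces, arXiv:2305.19908.

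[3] A. Böhm and A. Daniilidis, Ubiquitous algorithms in convex optimization generate self-contracted sequences, arXiv:2003.04201.

[4] J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Math. Program.* 195 (2022), 553–603.

[5] Y. Censor, R. Mansour and D. Reem, The alternating simultaneous Halpern–Lions–Wittmann–Bauschke algorithm for finding the best approximation pair for two disjoint intersections of convex sets, *J. Approx. Theory* (2024), arXiv:2304.09600.

[6] Y. Censor and D. Reem, The best approximation tuple: an extension of the Cheney–Goldstein algorithm and results to the multiple sets case, arXiv:2609.11105.

[7] W. Cheney and A. A. Goldstein, Proximity maps for convex sets, *Proc. Amer. Math. Soc.* 10 (1959), 448–450.

[8] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, *J. Geom. Anal.* 25 (2015), 1211–1239.

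[9] A. Daniilidis, R. Deville and E. Durand-Cartagena, Metric and geometric relaxations of self-contracted curves, *J. Optim. Theory Appl.* 182 (2019), 81–109.

[10] J. C. Gilbert, C. C. Gonzaga and E. Karas, Examples of ill-behaved central paths in convex optimization, *Math. Program.* 103 (2005), 63–94.

[11] R. Holmes and B. Kripke, Smoothness of approximation, *Michigan Math. J.* 15 (1968), 225–248.

[12] S. Kakutani, Some characterizations of Euclidean space, *Japan. J. Math.* 16 (1939), 93–97.

[13] L. A. Karlovitz, The construction and application of contractive retractions in 2-dimensional normed linear spaces, *Indiana Univ. Math. J.* 22 (1972), 473–481.

[14] L. V. Kovalev, Quasiconformal geometry of monotone mappings, *J. London Math. Soc.* 75 (2007), 391–408.

[15] P. Manselli and C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, *Geom. Dedicata* 38 (1991), 211–227.

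[16] D. Reem and Y. Censor, The best approximation pair problem relative to two subsets in a normed space, arXiv:2403.18767.

[17] E. Stepanov and Y. Teplitskaya, Self-contracted curves have finite length, *J. London Math. Soc.* 96 (2017), 455–481.

[18] W. J. Stiles, Closest-point maps and their products, *Nieuw Arch. Wisk.* (3) 13 (1965), 212–225.
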